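# A Boyle–Handelman theorem with prescribed eigenvectors for dense stochastic matrices

Claude

*Autonomous unpublished manuscript*

**Summary**

We study whether a stochastic matrix with prescribed partial eigendata can also be given a prescribed spectrum, without changing its order $n$. Suppose that the eigendata are realized by a stochastic matrix with entries between $\delta/n$ and $1/(\delta n)$. Let $\sigma$ be a self-conjugate list that contains the prescribed eigenvalues and has Perron value $1$ and gap at least $\delta$. Assume that its power sums lie in $[\delta,1/\delta]$ and that its squared Euclidean norm is at most $1/\delta$. We prove that, if $\sigma$ has at most $n(\delta/\log n)^c$ members, where $c$ is an absolute constant, then some positive stochastic matrix of order $n$ has the prescribed eigendata and has spectrum $\sigma$, completed by zeros. No further condition is imposed on the eigenvectors. For fixed $\delta$, the number of eigenpairs allowed is optimal up to a power of $\log n$. Examples show that neither bound on the entries can be omitted.

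**KEYWORDS**

Boyle–Handelman theorem, inverse eigenvalue problem, partial eigendata, pole assignment, stochastic matrix

## 1 | INTRODUCTION

In an inverse eigenvalue problem (IEP), one looks for a matrix of a given type that reproduces given spectral information [1]. Usually only some of the eigenpairs can be measured. For stochastic matrices, that is, nonnegative matrices with unit row sums, this leads to the following problem of Yao, Bai, and Zhao [2], written here in real form.

**StIEP-ED.** *Given $X\in\mathbb R^{n\times p}$ of full column rank and $\Lambda\in\mathbb R^{p\times p}$, with $p\ll n$, find an $n$-by-$n$ stochastic matrix $C$ such that $CX=X\Lambda$.*

Every stochastic matrix fixes the vector $\mathbf e$ of ones, so we always take $\mathbf e$ to be the first column of $X$.

The StIEP-ED leaves $n-p$ eigenvalues uncontrolled. The data are typically the dominant eigenpairs of a Markov chain, as in the tests of [2], but a solution may have spurious modes that decay more slowly than the measured ones. We therefore consider the problem with a prescribed spectrum.

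**StIEP-ED-PS.** *Given $(X,\Lambda)$ as above and a self-conjugate list $\sigma$ of $\ell\le n$ complex numbers containing the eigenvalues of $\Lambda$, find an $n$-by-$n$ stochastic matrix $C$ such that $CX=X\Lambda$ and the spectrum of $C$ consists of $\sigma$ and $n-\ell$ zeros.*

The two parts of this problem have mostly been studied separately. Numerical methods for partial eigendata are given in [2, 3], for complete spectra in [4], and for spectra with certain linear constraints on the eigenvectors in [5]. Without eigenvectors, the solvability question is the nonnegative IEP; see [6]. Boyle and Handelman [7] proved that the Perron and trace conditions characterize the nonzero spectra of primitive matrices when the order is free. Laffey [8] gave a construction for positive power sums, with a bound on the order that is exponential in the length of the list. Prescribed Jordan forms are considered in [9, 10]. In [7–10], the construction chooses both the order and the eigenvectors. In the StIEP-ED-PS, both are part of the data.

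We show that the trace conditions still suffice, in a quantitative form, when the eigendata come from a dense matrix. Call a stochastic matrix of order $n$ **$\delta$-dense** if its entries lie in $[\delta/n,1/(\delta n)]$. Call a self-conjugate list $\sigma=(1,\lambda_2,\dots,\lambda_\ell)$, with power sums $s_k(\sigma)=\sum_{\lambda\in\sigma}\lambda^k$, **$\delta$-admissible** if

$$
|\lambda_j|\le 1-\delta\ \ (j\ge2),\qquad \sum_{\lambda\in\sigma}|\lambda|^2\le\frac1\delta,\qquad \delta\le s_k(\sigma)\le\frac1\delta\ \ (k\ge1).
$$

Theorem 1 states that the StIEP-ED-PS has a positive solution whenever the StIEP-ED has a $\delta$-dense solution, $\sigma$ is $\delta$-admissible, and $\ell\le n(\delta/\log n)^c$. The first hypothesis is a linear feasibility condition, and the other two do not involve $X$. The eigenvectors may be localized or badly conditioned, $\Lambda$ may be defective, and $\delta$ may depend on $n$. To our knowledge, no such result has been published even for fixed $p$.

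The proof first matches polylogarithmically many traces on a small set of states. The other states are arranged to carry nilpotent Jordan blocks, through which a very small perturbation moves all unprescribed eigenvalues to their targets. Three known ideas are used. The splitting of the states rests on Lewis's change of density [11] and on the sampling arguments of Talagrand [12] and Cohen and Peng [13]. Matching finitely many traces and then correcting the remainder is the strategy of Kim, Ormes, and Roush [14], and the use of a root of $\prod(1-\lambda z)$ for this purpose follows Laffey, Loewy, and Šmigoc [15]. The correction is a small-gain form of pole assignment by a dynamic compensator [16].

We use the following notation. Lists are counted with multiplicity, and $f_\alpha(z)=\prod_{\lambda\in\alpha}(1-\lambda z)$. We write $\mathbf e_j$ for a coordinate vector, $J=\mathbf e\mathbf e^T/n$, and $\mathcal X=\operatorname{ran}X$. Two matrices or row vectors *agree on* a subspace if their difference annihilates it. The restriction of $\mathcal X$ to an index set $I$ is $\mathcal X_I$. The *mass* of a row vector on $I$ is the sum of its entries in $I$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm.

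Section 2 contains the assumptions and the quoted results. Section 3 splits the state space, and Section 4 shows how to move eigenvalues by small perturbations. The main theorem and its consequences are proved in Section 5. Section 6 gives examples, and Section 7 concludes.

## 2 | PRELIMINARIES

We recall three facts.

**(F1)** (Brauer [17].) If $A\mathbf e=\mathbf e$ and the row vector $\mu$ satisfies $\mu\mathbf e=1$, then the spectrum of $tA+(1-t)\mathbf e\mu$ is obtained from that of $A$ by keeping one eigenvalue $1$ and multiplying the others by $t$.

**(F2)** (Lewis [11].) Every $r$-dimensional subspace of $\mathbb R^N$ containing $\mathbf e$ has a basis matrix whose rows $x_j$ satisfy $\sum_j x_j^Tx_j/\|x_j\|=I_r$.

**(F3)** (Contraction principle [18, Theorem 4.12].) For a bounded set $T\subset\mathbb R^N$ and independent random signs $\epsilon_j$,
$$
\mathbb E\sup_{v\in T}\Big|\sum_j\epsilon_j|v_j|\Big|\le2\,\mathbb E\sup_{v\in T}\Big|\sum_j\epsilon_jv_j\Big|.
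$$

All lemmas are proved under the following assumption.

**Assumption 1.** Let $0<\delta\le1/2$ and $L:=\delta^{-1}\log n$.

1. There is a $\delta$-dense stochastic matrix $P$ with $PX=X\Lambda$.
2. The list $\sigma$ is $\delta$-admissible, has length $\ell$, and contains all $p$ eigenvalues of $\Lambda$.
3. We have $\ell\le nL^{-1000}$, and $n$ exceeds a sufficiently large absolute constant $n_0$.

In particular, $2\log n\le L\le n^{1/1000}$, and $L$ exceeds any fixed absolute multiple of $1/\delta$. We use these facts to absorb absolute constants. Set

$$
\varepsilon=L^{-4},\quad \theta=1-\varepsilon,\quad \rho=\theta^3,\quad K=\lceil L^6\rceil,\quad d=\lfloor L^{27}\rfloor,\quad D=\lceil L^{60}\rceil,\quad m=\lceil L^{180}\rceil .
$$

## 3 | SPLITTING OF THE STATE SPACE

The next lemma divides the states into parts, each of which can stand in for the whole state space on a given subspace. A small exceptional set is shared by all parts. It is needed because the subspace may contain localized vectors.

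**Lemma 1.** *Let $N\le n$ and $b\ge2$ be integers. Let $V\subset\mathbb R^N$ be a subspace with $\mathbf e\in V$ and $\dim V\le Nb^{-5}L^{-14}$. Consider at most $n+1$ row vectors with entries in $[1/(LN),L/N]$. There is a partition of $\{1,\dots,N\}$ into a set $H$ and $b$ parts $I_a$, with*
$$
|H|\le \frac{N}{bL^8},\qquad \frac N{2b}\le|I_a|\le\frac{2N}b,
$$
*for which the following holds. Put $\omega^a=\mathbf 1_H+b\mathbf 1_{I_a}$. For each given row $u$ and each $a$, some row $u^{(a)}$ agrees with $u$ on $V$ and satisfies*
$$
\tfrac12\,\omega^a_ju_j\le u^{(a)}_j\le\tfrac32\,\omega^a_ju_j\quad\text{for all }j. \tag{1}
$$
*The mass of $u^{(a)}$ on $H$ is at most $L^{-7}$, and restriction to $H\cup I_a$ is injective on $V$.*

*Proof.* Take the rows $x_j$ from (F2), and put $w_j=\|x_j\|$ and $\Pi_{ji}=x_jx_i^T/w_i$. Then
$$
\sum_jw_j=\dim V,\qquad \Pi v=v\ \ (v\in V),\qquad \sum_j\Pi_{ji}^2/w_j=1 .
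$$
Let $\kappa=b^{-4}L^{-6}$ and $H=\{j:w_j>\kappa\}$. Then $|H|\le N/(bL^8)$ and
$$
\sum_{j\notin H}\Pi_{ji}^2\le\kappa\quad\text{for all }i. \tag{2}
$$

Assign each $j\notin H$ independently and uniformly to one of the $b$ parts, so that $\mathbb E\,\omega_j^a=1$. By Chebyshev's inequality, the bounds on $|I_a|$ fail for some $a$ with probability $O(b^2/N)$.

By (2) and Hoeffding's inequality, for each $u$, $a$, and $i$,
$$
\mathbb P\Big(\Big|\sum_j(1-\omega_j^a)u_j\Pi_{ji}\Big|>\frac1{4LN}\Big)\le2e^{-L^2/2}.
$$
Hence, except with probability at most $4n^3e^{-L^2/2}$, we have for all $u$ and $a$
$$
\Big|\sum_j(1-\omega_j^a)u_jv_j\Big|\le\frac{\|v\|_1}{4LN},\qquad v\in V. \tag{3}
$$

Next, symmetrization, (F3), the identity $v=\Pi v$, and (2) give
$$
\mathbb E\sup_{v\in V,\ \|v\|_1\le1}\Big|\sum_j(1-\omega^a_j)|v_j|\Big|
\le4\,\mathbb E\max_i\Big|\sum_{j\notin H}\epsilon_j\omega_j^a\Pi_{ji}\Big|
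\le4b\sqrt{2\kappa\log(2N)} .
$$
By Markov's inequality, except with probability $O(L^{-5/2})$, we have for all $a$
$$
\|v\|_1\le2\sum_j\omega_j^a|v_j|,\qquad v\in V. \tag{4}
$$

The three failure probabilities sum to less than one. Fix a partition with all three properties. Inequality (4) gives the injectivity. By (3), (4), and the Hahn–Banach theorem, there are numbers $y_j$ with $|y_j|\le1/(2LN)\le u_j/2$ such that
$$
\sum_j(1-\omega_j^a)u_jv_j=\sum_j\omega_j^ay_jv_j,\qquad v\in V.
$$
The row $u_j^{(a)}=\omega_j^a(u_j+y_j)$ agrees with $u$ on $V$ and satisfies (1). Its mass on $H$ is at most $3L|H|/(2N)\le L^{-7}$. □

## 4 | EXCHANGE OF EIGENVALUES

Nonnegativity plays no role in this section. Let $S$ be the nilpotent shift of order $D$, with $S\mathbf e_l=\mathbf e_{l+1}$ for $l<D$ and $S\mathbf e_D=0$.

An **exchange** $\alpha\to\beta$ is a pair of self-conjugate lists of nonzero numbers, possibly empty, each of length at most $d$ and with moduli at most $\rho$, such that
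$$
s_k(\alpha)=s_k(\beta),\qquad 1\le k\le K.
$$
It acts on a list containing $\alpha$ by replacing $\alpha$ with $\beta$. Its **gain** is $t=a/\theta^2$, where $a$ is the maximum of $1/n$ and all moduli in $\alpha$ and $\beta$. Thus $0<t\le\theta$.

We first show that one Jordan block suffices to carry out one exchange.

**Lemma 2.** *Let $\alpha\to\beta$ be an exchange with gain $t$. Let $A$ be a real square matrix with $\|A\|\le n$ whose spectrum contains $\alpha$. There is a real matrix $E$ with $\|E\|\le n^{-8}$ such that the nonzero spectrum of $(A\oplus tS)+E$ is that of $A$ with $\alpha$ replaced by $\beta$.*

*Proof.* For a power series $q=\sum q_kz^k$, put $|q|_R=\sum|q_k|R^k$. This norm is submultiplicative. Take $R=\theta/a$, so that $R\le n$ and $1/t=\theta R$. We have
$$
\frac{f_\beta}{f_\alpha}=\exp\sum_{k>K}\frac{s_k(\alpha)-s_k(\beta)}k\,z^k,
$$
and the exponent has norm at most $2d\theta^K/\varepsilon\le2L^{31}e^{-L^2}$. Therefore
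$$
|f_\beta/f_\alpha-1|_R\le n^{-10},\qquad |1/f_\alpha|_R\le\varepsilon^{-d}\le n^d. \tag{5}
$$

For a row vector $g$ of length $D$, define
$$
\widehat g(z)=zg(I-ztS)^{-1}\mathbf e_1=\sum_{l=1}^Dg_lt^{l-1}z^l .
$$
Every real polynomial of degree at most $D$ without constant term has this form, and $\|g\|\le|\widehat g|_{1/t}$.

If $\alpha$ is empty, replace $tS$ by $tS+\mathbf e_1g$, where $\widehat g=1-f_\beta$. Since $\det(I-z(tS+\mathbf e_1g))=1-\widehat g$, the claim follows from (5).

Now let $\alpha$ have length $j\ge1$. After an orthogonal change of basis, $A$ is block upper triangular, and its leading block $A_1$ is upper Hessenberg with spectrum $\alpha$. It suffices to perturb $A_1\oplus tS$.

Put $\zeta=n^{-20d}$, and replace each subdiagonal entry of $A_1$ of modulus less than $\zeta$ by $\zeta$. Call the result $\widetilde A$, and let $\widetilde f(z)=\det(I-z\widetilde A)$. The product $\chi$ of the subdiagonal entries of $\widetilde A$ satisfies $|\chi|\ge\zeta^d$, and
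$$
\mathbf e_j^T(I-z\widetilde A)^{-1}\mathbf e_1=\chi z^{j-1}/\widetilde f(z). \tag{6}
$$
By Hadamard's inequality, each principal minor of order $k$ has changed by at most $2\zeta k(2n)^{k-1}$. Thus $|\widetilde f-f_\alpha|_R\le\zeta n^{3d}$. Together with (5), this shows that $q:=f_\beta/\widetilde f$ satisfies $|q-1|_R\le n^{-9}$. Also, $|\widetilde f|_R\le2^d+1\le n^d$.

Let $q^*$ be the truncation of $q$ at degree $D-d$, and set
$$
w=q^*\widetilde f-f_\beta=(q^*-q)\widetilde f .
$$
This polynomial has degree at most $D$ and is divisible by $z^{D-d+1}$. Hence $|w|_{1/t}\le\theta^{D-d}n^d$. With $\eta=n^{-9}$, define $g$ and $h$ by
$$
\widehat g=1-q^*,\qquad \widehat h=\frac{w}{\eta\chi z^j},
$$
and consider
$$
Z=\begin{bmatrix}\widetilde A&\mathbf e_1h\\ \eta\,\mathbf e_1\mathbf e_j^T&tS+\mathbf e_1g\end{bmatrix}.
$$
Taking a Schur complement and using (6), we get
$$
\det(I-zZ)=\widetilde f\,(1-\widehat g)-\eta\chi z^j\,\widehat h=f_\beta .
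$$

Finally, $\|g\|\le n^{-9}$. Since $\theta^{D-d}\le e^{-L^{56}/2}\le n^{-L^{55}}$ and $d^2\le L^{54}$,
$$
\|h\|\le\theta^{D-d}\,n^{d+9+20d^2}\le n^{-9}.
$$
Thus $\|Z-(A_1\oplus tS)\|\le2\zeta+3n^{-9}\le n^{-8}$. □

The number of states needed for the Jordan blocks will depend on the sum of their squared gains. The next lemma keeps this sum bounded by a power of $L$, even for very long lists. It also allows a common sublist to be excluded from the exchanges.

**Lemma 3.** *Let $\alpha$ and $\beta$ be self-conjugate lists of nonzero numbers of modulus at most $\rho$, each of length at most $N$, where $1\le N\le n$. Suppose that $s_k(\alpha)=s_k(\beta)$ for $k\le K$, and that each list satisfies*
$$
\sum|\lambda|^2\le L^{18},\qquad s_1^2\le L^{18}.
$$
*Let $\tau$ be a common self-conjugate sublist. Then $\alpha\setminus\tau$ can be transformed into $\beta\setminus\tau$ by $\nu$ successive exchanges, where $1\le\nu\le5N$, whose gains satisfy $\sum t_i^2\le L^{20}$.*

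*Proof.* We first shorten $\alpha$, assuming that it is nonempty. Divide it into *atoms*, each a real number or a conjugate pair. Build a binary tree with root $\alpha$ and with the atoms as leaves, as follows. At each node, order the atoms by their sums and deal them alternately to two children. The tree has at most $\lceil\log_2n\rceil+1\le L$ levels.

For a node $v$, let $x_v$ be the sum of its members and $y_v$ the sum of their squared moduli. If $v'$ and $v''$ are its children, then $|x_{v'}-x_{v''}|$ is at most twice the largest absolute sum of an atom, and so at most $2\sqrt{2y_v}$. Hence
$$
x_{v'}^2+x_{v''}^2\le\tfrac12x_v^2+4y_v .
$$
By induction, the sum of $x_v^2$ over any level is at most $8L^{18}$. For $b_v=|x_v|+\sqrt{y_v}$, it follows that
$$
\sum_vb_v^2\le18L^{19}. \tag{7}
$$

For $|z|\le1/(4b_v)$, we have $|\log f_v(z)|\le|x_vz|+y_v|z|^2<1/3$, and so $|f_v(z)-1|<1/2$. By Cauchy's estimate, the coefficient of $z^k$ in $f_v$ has modulus at most $(4b_v)^k/2$ for $k\ge1$. The truncation of $f_v$ at degree $K$ therefore has no zero in $|z|\le1/(8b_v)$. Its reciprocal roots form a self-conjugate list $v^*$ of length at most $K$. This list has moduli at most $8b_v$ and the same first $K$ power sums as $v$. For a leaf, $v^*=v$.

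Call $v$ *light* if $b_u\le1/10$ for $u=v$ and for all descendants $u$ of $v$. Working upward from the leaves, apply the exchange
$$
(v')^*\cup(v'')^*\to v^*
$$
at every light internal node. There are at most $N$ such exchanges, and their squared gains sum to $O(L^{19})$ by (7).

Also by (7), at most $1800L^{19}$ nodes have $b_v>1/10$, so at most $1800L^{20}$ nodes are not light. The resulting list consists of the $v^*$ for the maximal light nodes and of the leaves that are not light. Its length is $O(KL^{20})$, hence at most $d$.

Shorten $\beta$ in the same way. One exchange connects the two short lists. Reversing the exchanges used for $\beta$ completes a transformation of $\alpha$ into $\beta$.

It remains to account for $\tau$. For each atom of $\tau$, form the list of all products of its members with the $(K+1)$st roots of unity. The first $K$ power sums of this list vanish, so one exchange creates or removes it. Starting from $\alpha\setminus\tau$, create all these lists. The current list now contains $\alpha$. Transform $\alpha$ into $\beta$, and then remove the created lists, which is possible because $\beta$ contains $\tau$. The result is $\beta\setminus\tau$. This adds at most $2N$ exchanges, whose squared gains sum to $O(L^{18})$. □

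## 5 | STOCHASTIC IEPS WITH PARTIAL EIGENDATA AND PRESCRIBED SPECTRUM

We reserve a margin for the final perturbation by putting
$$
P'=(P-\varepsilon J)/\theta,\qquad \sigma'=(1,\lambda_2/\theta,\dots,\lambda_\ell/\theta).
$$
The matrix $P'$ is stochastic, has entries in $[\delta/(2n),2/(\delta n)]$, and leaves $\mathcal X$ invariant. Passing to the quotient by $\mathbf e$ shows that its eigenvalues on $\mathcal X$ form a sublist of $\sigma'$.

Apply Lemma 1 with $N=n$, $b=m$, and $V=\mathcal X$ to the rows $P'_i$ of $P'$ and to $\mu=\mathbf e^T/n$. We obtain a set $H$, parts $I_0,\dots,I_{m-1}$, and probability vectors, which we denote by $P_i^{(a)}$ and $\mu^{(a)}$. By (1),
$$
P_i^{(a)}\ge(\delta/6)\,\mu^{(a)}. \tag{8}
$$
Every row of the form
$$
\sum_a\big(x_aP_i^{(a)}+y_a\mu^{(a)}\big),\qquad \sum_ax_a=1,\quad\sum_ay_a=0, \tag{9}
$$
agrees with $P_i'$ on $\mathcal X$. In particular, its entries sum to one.

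### 5.1 | Matching the first traces

**Lemma 4.** *There are a set $\Gamma$, which is the union of $H$ and at most $L^{17}$ parts including $I_0$, and a stochastic matrix $C_0$ indexed by $\Gamma$, with the following properties.*

1. *$|\Gamma|\le L^{17}n/m$, the entries of $C_0$ are at most $mL/n$, and $\|C_0\|_F^2\le L^{18}$.*
2. *Each row of $C_0$, extended by zeros, agrees on $\mathcal X$ with the corresponding row of $P'$.*
3. *Apart from one eigenvalue $1$, all eigenvalues of $C_0$ have modulus at most $\rho$.*
4. *$\operatorname{tr}C_0^k=s_k(\sigma')$ for $1\le k\le K$.*

*Proof.* We construct a closed block whose traces are too small and then add transient blocks that supply the difference.

*The closed block.* Its states are $H\cup I_0\cup\dots\cup I_K$. For $i\in I_a$, take the row
$$
\big(P_i^{(a+1)}-(1-\rho)\mu^{(a+1)}\big)+(1-\rho)\mu^{(0)},
$$
where $a+1$ is read modulo $K+1$. For $i\in H$, use the same formula with $a=0$. By (8), the expression in large parentheses is nonnegative. The block is thus $\rho Q+(1-\rho)\mathbf e\mu^{(0)}$ with $Q$ stochastic. By (F1), its eigenvalues other than $1$ have modulus at most $\rho$, and its $k$th power has trace
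$$
1-\rho^k+\rho^k\operatorname{tr}Q^k. \tag{10}
$$
Every closed walk of $Q$ of length at most $K$ meets $H$, and the entries of $Q$ in the columns indexed by $H$ are at most $L/n$. Hence
$$
0\le\operatorname{tr}Q^k\le k\sum_{i\in H}(Q^k)_{ii}\le K|H|L/n\le\delta/4,\qquad k\le K. \tag{11}
$$

*The missing traces.* Write $s_k=s_k(\sigma)$. We claim that
$$
\delta/2\le1+\theta^{-4k}(s_k-1)\le2/\delta,\qquad k\ge1. \tag{12}
$$
For $k\le L^2$, this follows from $1\le\theta^{-4k}\le1+\delta/2$ and $\delta\le s_k\le1/\delta$. For $k>L^2$, it follows from
$$
\theta^{-4k}|s_k-1|\le\theta^{-4k}\delta^{-1}(1-\delta)^{k-2}\le4\delta^{-1}e^{-\delta k/2}\le1/2 .
$$
By (11) and (12), the numbers
$$
v_k:=1+\theta^{-4k}(s_k-1)-\operatorname{tr}Q^k,\qquad 1\le k\le K,
$$
lie in $[1/L,L]$. Let $M=\lceil L^{10}\rceil$, and define $\gamma_1,\dots,\gamma_K$ by
$$
k\gamma_k=\frac1M\Big(v_k-\sum_{j<k}\gamma_jv_{k-j}\Big).
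$$
Since $KL^2/M\le1/L$, induction gives $0\le\gamma_k\le L/M\le L^{-9}$. By Newton's identities, the reciprocal roots of
$$
\varphi(z)=1-\sum_{k=1}^K\gamma_k\rho^kz^k
$$
have $k$th power sum $\rho^kv_k/M$ for $k\le K$. They have modulus less than $\rho$, because $\sum\gamma_k<1$.

*The transient blocks.* Take $K$ unused parts $I_{a_1},\dots,I_{a_K}$. For $i\in I_{a_k}$, take the row
$$
xP_i^{(a_{k+1})}+y\mu^{(a_1)}+\big((1-x)P_i^{(0)}-y\mu^{(0)}\big).
$$
For $k<K$, choose $x$ so that the mass on $I_{a_{k+1}}$ is $\rho$. For $k=K$, omit the first term and put $x=0$. Choose $y$ so that the mass on $I_{a_1}$ is $\rho\gamma_k$. The masses on $H$ in Lemma 1 are at most $L^{-7}$, so $x\le\theta$ and $y\le L^{-9}$. The row is therefore nonnegative by (8).

The diagonal block on these $K$ parts has the form $Z+u\pi$. Here $Z$ leads from each part to the next with mass $\rho$, the row $\pi$ is a probability vector on $I_{a_1}$, and the column $u$ equals $\rho\gamma_k$ on $I_{a_k}$. Since $Z$ is nilpotent,
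$$
\det\big(I-z(Z+u\pi)\big)=1-\sum_{k=1}^Kz^k\pi Z^{k-1}u=\varphi(z).
$$

Use $M$ disjoint blocks of this kind. Together with the closed block, they form a block triangular stochastic matrix $C_0$ with property 3. By (10), for $k\le K$,
$$
\operatorname{tr}C_0^k=1-\rho^k+\rho^k\operatorname{tr}Q^k+\rho^kv_k=1+\theta^{-k}(s_k-1)=s_k(\sigma').
$$
All rows have the form (9), which gives property 2. We used $K+1+MK=O(L^{16})$ parts. The bounds on $|\Gamma|$ and on the entries follow from Lemma 1, and $\|C_0\|_F^2\le|\Gamma|mL/n\le L^{18}$. □

### 5.2 | Embedding the Jordan blocks

We now define the rows outside $\Gamma$ so that they provide the blocks required by Lemma 2.

**Lemma 5.** *Let $t_1,\dots,t_\nu\in(0,\theta]$, with $1\le\nu\le5L^{17}n/m$ and $\sum t_i^2\le L^{20}$. There are an $n$-by-$n$ stochastic matrix $C_1$ and real matrices $F$ and $G$ with the following properties.*

1. *$C_1$ agrees with $P'$ on $\mathcal X$, and its entries are at most $mL/n$.*
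2. *$\|F\|\|G\|\le2\sqrt n$, and $Fx=(x_\Gamma,0)$ for $x\in\mathcal X$.*
3. *For every real matrix $E$ of order $|\Gamma|+\nu D$, the matrices*
$$
C_1+GEF\quad\text{and}\quad(C_0\oplus t_1S\oplus\dots\oplus t_\nu S)+E
$$
*have the same nonzero spectrum.*

*Proof.* **Step 1: paths of layers.** Divide the gains into bundles. Each gain larger than $L^{-2}$ forms a bundle by itself. Pack the others greedily into bundles whose squared gains sum to at most $2L^{-4}$ and, except for the last bundle, to at least $L^{-4}$. There are at most $2L^{24}+1$ bundles in all.

Give each bundle a path of $D$ layers, and distribute all the parts outside $\Gamma$ among the layers as evenly as possible. There are at most $L^{85}$ layers. Each has at least $nL^{-86}$ states, and the sizes of any two differ by a factor of at most $8$.

Fix a path, with layers $Y_1,\dots,Y_D$ of sizes $N_1,\dots,N_D$. Let $T$ be the diagonal matrix of its gains. For $i\in Y_{l-1}$, take as a provisional row the average of $P_i^{(a)}$ over the parts $I_a\subset Y_l$. For $i\in Y_D$, take $P_i^{(0)}$. On $\Gamma$, use the rows of $C_0$, extended by zeros. The resulting stochastic matrix agrees with $P'$ on $\mathcal X$.

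Let $B_l$ be its $Y_l\times\Gamma$ block, and, for $l\ge2$, let $W_l$ be its $Y_{l-1}\times Y_l$ block. By Lemma 1, the row sums of $W_l$ are at least $1-L^{-7}$, and
$$
\frac{\delta}{8N_l}\le(W_l)_{ij}\le\frac6{\delta N_l}. \tag{13}
$$

**Step 2: a backward recursion.** For $l=D,D-1,\dots,1$, we construct a subspace $V_l\subset\mathbb R^{Y_l}$ and matrices $\Xi_l,\Omega_l$ such that
$$
\Omega_lV_l=0,\qquad\Omega_l\Xi_l=I,\qquad\|\Omega_l\|\le2,\qquad\|\Xi_l\|\le\sqrt n. \tag{14}
$$
The matrix $\Xi_l$ has one column for each gain in the bundle. For $l\ge2$, we also construct a matrix $\overline W_l$ that agrees with $W_l$ on $V_l$. The subspaces are
$$
V_D=\mathcal X_{Y_D}+\operatorname{ran}B_D,\qquad
V_{l-1}=\mathcal X_{Y_{l-1}}+\operatorname{ran}B_{l-1}+\overline W_l\,(V_l+\operatorname{ran}\Xi_l). \tag{15}
$$
Whatever choices are made,
$$
\dim V_l\le D(p+|\Gamma|+\nu)\le L^{78}n/m\le N_lL^{-16}. \tag{16}
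$$
Once $\Xi_{l-1}$ is known, we replace $W_l$ by a matrix $\widetilde W_l$ with
$$
0\le\widetilde W_l\le3W_l,\qquad(\widetilde W_l-W_l)V_l=0,\qquad\widetilde W_l\Xi_l=\overline W_l\Xi_l+\Xi_{l-1}T. \tag{17}
$$
There are two cases.

*A single gain $t>L^{-2}$.* By (13) and (16), Lemma 1 applies with $b=2$ to $V_l$ and the rows of $W_l$. For $l=1$, apply it to the single row $\mathbf e^T/N_1$. Denote the two parts by $I^+$ and $I^-$ and the resulting rows by $u_i^+$ and $u_i^-$. Put
$$
\Xi_l=\mathbf 1_{I^+}-\mathbf 1_{I^-},\qquad \overline u_i=\tfrac12(u_i^++u_i^-),\qquad u_i'=\tfrac12(u_i^+-u_i^-).
$$
Then $|u_i'|\le\overline u_i$ entrywise, $u_i'V_l=0$, and $u_i'\Xi_l\ge1-2L^{-7}\ge t$. Let $\Omega_l$ be any one of the rows $u_i'/(u_i'\Xi_l)$. Let $\overline W_l$ have rows $\overline u_i$, and let $\widetilde W_l$ have rows
$$
\overline u_i+t\,(\Xi_{l-1})_i\,\frac{u_i'}{u_i'\Xi_l}.
$$
Since $\overline W_l\le\frac32W_l$ by (1), both (14) and (17) hold.

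*A bundle of small gains.* Take $\overline W_l=W_l$. Choose $\Xi_l$ with orthonormal columns in $V_l^\perp$ so that
$$
\|\Xi_ly\|_\infty\le\sqrt{12\log n/N_l}\;\|y\| \tag{18}
$$
for every coordinate vector $y$ and, if $l<D$, for every column $y$ of $T\Xi_{l+1}^T$.

Such a choice exists. By (16), $\dim V_l^\perp\ge N_l/2\ge\nu$. For a uniformly random orthonormal frame and $y\ne0$, the vector $\Xi_ly/\|y\|$ is uniform on the unit sphere of $V_l^\perp$. By the spherical cap bound [19], a given coordinate exceeds $s$ in modulus with probability at most $2e^{-N_ls^2/4}$. There are at most $2n$ vectors $y$ and $n$ coordinates, so (18) fails with probability at most $4/n$.

Set $\Omega_l=\Xi_l^T$ and $\widetilde W_l=W_l+\Xi_{l-1}T\Xi_l^T$. Two applications of (18) bound the modulus of each added entry by
$$
\frac{12\log n\,\|T\|_F}{\sqrt{N_{l-1}N_l}}\le\frac{48\,\delta}{LN_l}\le\frac\delta{8N_l}.
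$$
By (13), both (14) and (17) hold in this case too.

**Step 3: the spectrum.** Let $C_1$ be the matrix obtained by making these replacements on all paths. Since $\mathcal X_{Y_l}\subset V_l$, property 1 follows from (17) and (1). Define the block diagonal matrices
$$
F=I_\Gamma\oplus\bigoplus\Omega_l,\qquad G=I_\Gamma\oplus\bigoplus\Xi_l,
$$
where the sums run over all layers of all paths. Property 2 follows from (14).

Let $\mathcal Z=\bigoplus V_l$, regarded as a space of vectors vanishing on $\Gamma$. Then $FG=I$ and $F\mathcal Z=0$. By (15) and (17), $C_1\mathcal Z\subset\mathcal Z$. Modulo $\mathcal Z$, the matrix $C_1$ acts as $C_0$ on vectors supported in $\Gamma$, sends $\Xi_l$ to $\Xi_{l-1}T$ for $l\ge2$, and sends $\Xi_1$ to zero. After ordering the columns of $G$ and the rows of $F$ suitably, we therefore have
$$
(C_1+GEF)\,G\equiv G\big((C_0\oplus t_1S\oplus\dots\oplus t_\nu S)+E\big)\pmod{\mathcal Z}.
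$$
Thus $\mathcal Z$ and $\mathcal U=\mathcal Z\oplus\operatorname{ran}G$ are invariant under $C_1+GEF$, and the induced map on $\mathcal U/\mathcal Z$ is the second matrix in property 3.

On $\mathcal Z$ and on $\mathbb R^n/\mathcal U$, the matrices $C_1+GEF$ and $C_1$ induce the same maps. Both maps are nilpotent. Indeed, $C_1^D$ annihilates every vector vanishing on $\Gamma$, and every class modulo $\mathcal U$ contains such a vector. This proves property 3. □

### 5.3 | Solvability of the StIEP-ED-PS

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $n\ge3$ and $0<\delta\le1/2$. Suppose that $PX=X\Lambda$, where $P$ is a $\delta$-dense stochastic matrix of order $n$ and $X$ has full column rank and first column $\mathbf e$. Let $\sigma$ be a $\delta$-admissible list that contains the eigenvalues of $\Lambda$ and has length*
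$$
\ell\le n\Big(\frac\delta{\log n}\Big)^c .
$$
*Then there is a positive stochastic matrix $C$ of order $n$ such that $CX=X\Lambda$ and the spectrum of $C$ consists of $\sigma$ and $n-\ell$ zeros. Moreover, $C$ can be chosen $(\delta/\log n)^c$-dense.*

*Proof.* Since $L>2$, the hypothesis gives $n>2^c$. Hence Assumption 1 holds if $c\ge\max\{1000,\log_2n_0\}$.

Take $C_0$ from Lemma 4. Restriction to $\Gamma$ is injective on $\mathcal X$ by Lemma 1. Hence $\mathcal X_\Gamma$ is invariant under $C_0$, and $C_0$ acts on it as $P'$ acts on $\mathcal X$.

Let $\alpha$, $\beta$, and $\tau$ be the spectrum of $C_0$, the list $\sigma'$, and the spectrum of $P'$ on $\mathcal X$, respectively, each with the value $1$ and all zeros removed. Then $\tau$ is a common sublist of $\alpha$ and $\beta$. By Lemma 4, Schur's inequality $\sum_{\lambda\in\alpha}|\lambda|^2\le\|C_0\|_F^2$, and the admissibility of $\sigma$, Lemma 3 applies with $N=L^{17}n/m$. Let $t_1,\dots,t_\nu$ be the gains of the resulting exchanges.

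Let $A$ be the compression of $C_0$ to $(\mathcal X_\Gamma)^\perp$. Its nonzero spectrum is $\alpha\setminus\tau$, and $\|A\|\le L^9$. Apply Lemma 2 once for each exchange, adjoining a new block $t_iS$ each time. The norm of the current matrix never exceeds $L^9+1\le n$. We obtain a perturbation of
$$
A\oplus t_1S\oplus\dots\oplus t_\nu S
$$
of norm at most $\nu n^{-8}\le n^{-7}$, after which the nonzero spectrum is $\beta\setminus\tau$. Extend this perturbation by zero on $\mathcal X_\Gamma$ and call it $E$. Then $(C_0\oplus t_1S\oplus\dots\oplus t_\nu S)+E$ has nonzero spectrum $\{1\}\cup\beta$.

Take $C_1$, $F$, and $G$ from Lemma 5, and set
$$
C=\varepsilon J+\theta\,(C_1+GEF).
$$
Since $EF$ annihilates $\mathcal X$, the matrix $C$ agrees on $\mathcal X$ with $\varepsilon J+\theta P'=P$. Hence $CX=X\Lambda$ and $C\mathbf e=\mathbf e$. By Lemma 5 and (F1), the nonzero eigenvalues of $C$ are exactly the nonzero members of $\sigma$.

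The entries of $GEF$ have modulus at most $n^{-6}$. Therefore
$$
\frac\varepsilon{2n}\le C_{ij}\le\frac{2mL}n ,
$$
so $C$ is positive and $L^{-c}$-dense. □

In the corollaries, $c$ is the constant of Theorem 1, $n\ge3$, and $0<\delta\le1/2$. The first removes all spurious modes.

**Corollary 1.** *Suppose that the StIEP-ED has a $\delta$-dense solution and $p\le n(\delta/\log n)^c$. If $\operatorname{tr}\Lambda\le1/\delta$ and $\operatorname{tr}\Lambda^k\ge\delta$ for all $k\ge1$, then it has a positive solution whose other $n-p$ eigenvalues are all zero.*

*Proof.* A $\delta$-dense solution has the form $P=\delta J+(1-\delta)Q$ with $Q$ stochastic. By (F1), all its eigenvalues but one have modulus at most $1-\delta$. By Schur's inequality, the squared moduli of its eigenvalues sum to at most $\|P\|_F^2\le1/\delta$. Hence the spectrum of $\Lambda$ is $\delta$-admissible, and Theorem 1 applies. □

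For a fixed nonzero spectrum, we obtain an exact criterion.

**Corollary 2.** *Fix $\delta$ and a self-conjugate list $\sigma_0$ of nonzero numbers. The following holds for all $n\ge n_1(\delta,\sigma_0)$. If the StIEP-ED has a $\delta$-dense solution and $p\le n/(\log n)^{c+1}$, then it has a positive solution with nonzero spectrum $\sigma_0$ if and only if*

1. *$\sigma_0$ contains the nonzero eigenvalues of $\Lambda$;*
2. *$1$ occurs once in $\sigma_0$, and all other members have modulus less than $1$;*
3. *$s_k(\sigma_0)>0$ for all $k\ge1$.*

*Proof.* Necessity follows from the invariance of $\mathcal X$, Perron's theorem, and $\operatorname{tr}C^k>0$. Conversely, $s_k(\sigma_0)\to1$, so $\sigma_0$ is $\delta'$-admissible for some $\delta'\le\delta$ independent of $n$. Append $p$ zeros and apply Theorem 1 with $\delta'$. □

Even when the trace conditions fail, the spurious eigenvalues can be made small.

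**Corollary 3.** *Fix $\delta$ and $0<r<1$. The following holds for all $n\ge n_2(\delta,r)$. If the StIEP-ED has a $\delta$-dense solution, $p\le n/(\log n)^{c+1}$, and $|\operatorname{tr}\Lambda|\le1/\delta$, then it has a positive solution whose other $n-p$ eigenvalues have modulus at most $r$.*

*Proof.* The bounds in the proof of Corollary 1 give $|\operatorname{tr}\Lambda^k|\le1/\delta$ for all $k$, and $\operatorname{tr}\Lambda^k\ge1/2$ for $k>k_0$, where $k_0$ depends only on $\delta$. For each $k\le k_0$, append to the spectrum of $\Lambda$ exactly $\lceil2\delta^{-1}r^{-k_0}\rceil$ copies of the roots of $z^k=r^k$. No power sum decreases, and each of the first $k_0$ increases by at least $2/\delta$. The new list is $\delta'$-admissible for some $\delta'\le\delta$ depending only on $\delta$ and $r$. Apply Theorem 1. □

*Remark 1.* The two upper bounds $1/\delta$ in the definition of admissibility are automatic if $\delta\le1/\ell$. They therefore impose no restriction on lists whose length is at most a small fixed power of $n$. In particular, the case $X=\mathbf e$, $P=J$ realizes every self-conjugate list with strictly dominant Perron value $1$ and positive power sums at an order polynomial in its length, its inverse gap, and $1/\inf_ks_k$.

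## 6 | EXAMPLES

We give three examples concerning the hypotheses of Theorem 1.

**Example 1.** The upper bound on the entries cannot be omitted. Let $P=(I+J)/2$ and $X=[\mathbf e,\mathbf e_1,\mathbf e_2]$, so that $\Lambda$ has eigenvalues $1,\frac12,\frac12$. The list
$$
\sigma=\big(1,\tfrac12,\tfrac12,-\tfrac12,-\tfrac12,-\tfrac14\big)
$$
is $\frac14$-admissible. Every solution $C$ has the same first two columns as $P$, so $\operatorname{tr}C>1>s_1(\sigma)$. The StIEP-ED-PS is unsolvable for every $n$.

**Example 2.** The lower bound on the entries cannot be omitted. Divide the states into five equal groups, indexed modulo $5$. From group $a$, let $P$ move uniformly to the union of groups $a$ and $a+1$. Its entries are at most $5/(2n)$. Put $\omega=e^{2\pi\mathrm i/5}$, let $x$ equal $\omega^a$ on group $a$, and take $X=[\mathbf e,\operatorname{Re}x,\operatorname{Im}x]$.

The spectrum of $\Lambda$ is $\sigma=(1,\lambda,\overline\lambda)$, where $\lambda=(1+\omega)/2$. Its power sums are $1+2\cos^k(\pi/5)\cos(k\pi/5)$, and it is $\frac1{10}$-admissible. The point $\lambda\omega^a$ is the midpoint of a side of the regular pentagon. Hence every solution moves from group $a$ to each of the groups $a$ and $a+1$ with probability $1/2$. Every solution therefore has the nonzero eigenvalue $(1+\omega^2)/2\notin\sigma$.

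**Example 3.** The bound on $\ell$ cannot be replaced by $\ell\le8\delta n$. Let $h\ge2$ be even, and let $p\ge h$, $n=ph/2$, and $\delta=1/(h+1)$. Take $P=J$, and let $\mathcal X$ be spanned by the indicators of $p$ equal groups. Let $\sigma$ consist of $1$, of $h$ copies of $\frac12$, and of $p-1$ zeros. This list is $\delta$-admissible, and $\ell=p+h\le8\delta n$. Each row of a solution has mass $1/p$ on each group, so
$$
\operatorname{tr}C\le n/p=h/2<s_1(\sigma).
$$

## 7 | CONCLUDING REMARKS

We have shown that a nearly linear number of eigenpairs of a dense stochastic matrix can be kept while the rest of its spectrum is reassigned at the same order, provided that the target list is admissible and not too long. For a fixed nonzero spectrum and large $n$, the Perron condition, positive power sums, and containment of the prescribed nonzero eigenvalues are necessary and sufficient for a positive solution.

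The result is an existence theorem. The exponent $c$ obtained here is large and has not been optimized, and the construction uses highly nonnormal matrices, so it is not proposed as a numerical method. It does not preserve the stationary distribution or individual entries of the original matrix. It remains to decide whether the logarithmic factor can be removed, and whether the theorem extends to the column stochastic and prescribed-entry problems of [2].
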